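# Fixed Budget is No Harder Than Fixed Confidence up to a Sharp Doubly Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-arm identification (BAI) is studied under a fixed budget (FB) and under a fixed confidence (FC). Balagopalan et al. (2026) showed that an FC algorithm with sample complexity $T^*_\delta=A\ln(1/\delta)+C$ can be converted into an FB algorithm, at the cost of a factor logarithmic in the budget. We determine the optimal cost of this conversion. Our meta algorithm, Vote-and-Appeal, has FB sample complexity at most $(n+4)T^*_\delta$ simultaneously for all $\delta\in[e^{-2^n},0.01]$, on every instance of every model class. No method can guarantee a factor below $n-7$, even if it is designed for the model class at hand. The optimal overhead for all $\delta\in[\delta_{\min},0.01]$ is therefore $\log_2\ln(1/\delta_{\min})\pm O(1)$. With no lower limit on $\delta$, a nondecreasing overhead $F(\lceil\log_2\ln(1/\delta)\rceil)$ is achievable up to a constant if and only if $\sum_s1/F(s)<\infty$. A parameter-free version has error exponentially small in the budget, which removes the $\ln B$ from the previous exponent.

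## 1 Introduction

In best-arm identification (BAI), a learner samples $K$ unknown reward distributions, called arms, in order to find the one with the largest mean. The arms may be tied together by a known structure, such as linearity or unimodality.

The problem has two standard formulations. With a fixed confidence (FC), the learner receives a failure rate $\delta$ and decides when to stop (Even-Dar et al., 2006). With a fixed budget (FB), it receives a number of pulls $B$ and tries to make the error probability small (Audibert et al., 2010). An FB learner is not told $\delta$, so one algorithm must serve many failure rates at once.

Balagopalan et al. (2026) connected the two formulations with a reduction called FC2FB. Its input is an FC algorithm with sample complexity $T^*_\delta=A\ln(1/\delta)+C$, where $A$ and $C$ are unknown. With base failure rate $1/e$ and a parameter $Q\le B/2$, their Theorem 3.2 states that the error probability is at most

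$$
3\exp\Big(-\frac{B}{4Q+4A\log_2(B/Q)}\Big)\qquad\text{if } B\ge 2(A+C+1)\ln\frac{2(A+C+1)}{Q}. \tag{1}
$$

To our knowledge this is the best general reduction available. Call the ratio of the FB to the FC sample complexity the *overhead*. For the recommended choice $Q=1$, the overhead in (1) is $O(\ln T^*_\delta)$. It grows with the hardness of the instance even at constant $\delta$, and the exponent in (1) is sublinear in $B$. Some overhead is unavoidable (Carpentier and Locatelli, 2016), which leaves the following question.

> *What is the smallest overhead at which every FC guarantee can be turned into an FB guarantee?*

We answer it up to an additive constant. For failure rates in $[\delta_{\min},0.01]$, the optimal overhead is

$$
\log_2\ln(1/\delta_{\min})\pm O(1).
$$

It does not involve $A$, $C$, $K$ or $B$. Table 1 summarizes the results, where $\varphi(x):=(\ln x)(\ln\ln x)^2$ for $x\ge16$ and $\varphi(x):=\varphi(16)$ otherwise.

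**Table 1.** Overheads. The second row assumes $A\ge1$.

| Failure rates served | Bound (1) | This paper | Lower bound (this paper) |
|---|---|---|---|
| $e^{-2^n}\le\delta\le0.01$ | at least $4n+8$ on $A\ln(1/\delta)$ | $n+4$ | $n-7$ |
| all $\delta\le0.01$ | $O(\ln T^*_\delta)$ | $O(\min\{\varphi(\ln\frac1\delta),\varphi(A),\ln T^*_\delta\})$ | $O(\ln\ln\frac1\delta)$ is impossible |

For the first row, note that (1) can certify $\delta=e^{-2^n}$ only if $B/Q\ge2^{n+2}$. Tuning $Q$ in this way already gives the order $n$ on $A\ln(1/\delta)$. The new content of that row is the exact leading constant and the matching lower bound. The second row improves the order.

Section 3 presents the algorithm and its guarantees. Section 4 gives the lower bounds, which apply to all FB algorithms and not only to black-box reductions. Section 5 gives applications. Related work is in Appendix A, and the proofs are in Appendices B–D.

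Optimality here refers to the worst case over model classes, which is the generality in which (1) is stated. A particular model class may admit a smaller overhead.

## 2 Preliminaries

**Notations.** The *level* of a failure rate $\delta$ is $\ln(1/\delta)$. We write $\mathcal A[\ell]$ for an FC algorithm $\mathcal A$ run with failure rate $e^{-\ell}$.

**The structured best-arm identification problem.** An instance $\nu=(\nu_1,\dots,\nu_K)$ belongs to a known but arbitrary model class $\mathcal M$. Each pull of arm $i$ returns an independent sample from $\nu_i$. Every instance has a unique arm $i^*$ of largest mean. Algorithms may be randomized, and their output is denoted by $\hat J$.

**The fixed-budget setting (FB).** The learner makes at most $B$ pulls and then outputs $\hat J$. It has sample complexity $B_\delta$ on $\nu$ if $\mathbb P_\nu(\hat J\ne i^*)\le\delta$ for every budget $B\ge B_\delta$.

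**The fixed-confidence setting (FC).** The learner stops after a random number $\tau\ge1$ of pulls. We always require correctness: for every $\nu\in\mathcal M$ and $\ell>0$, the algorithm $\mathcal A[\ell]$ satisfies

$$
\mathbb P_\nu(\hat J\ne i^*,\ \tau<\infty)\le e^{-\ell}. \tag{2}
$$

A nondecreasing function $T$ is a *sample complexity of $\mathcal A$ on $\nu$* if, for every $\ell>0$, the algorithm $\mathcal A[\ell]$ satisfies

$$
\mathbb P_\nu(\tau>T(\ell))\le e^{-\ell}. \tag{3}
$$

This forces $T\ge1$. We write $T^*_\delta=T(\ln(1/\delta))$. Following Balagopalan et al. (2026), we call $\mathcal A$ *strong* if on each instance it has a sample complexity of the form $T(\ell)=A\ell+C$. The learner does not know $T$.

## 3 From Fixed Confidence to Fixed Budget at the Optimal Overhead

Like FC2FB, our algorithm makes truncated runs of $\mathcal A$ at several levels. It differs in how it combines them.

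**Definition 3.1 (Schedule).** A schedule consists of an *appeal cap* $W$ and a finite list of runs. Run $j$ has a *level* $\ell_j>0$, a *cap* $t_j\ge0$ and a *vote* $a_j>0$. The cost of the schedule is $W+\sum_jt_j$.

**Warm up: an FC algorithm that is never wrong.** Suppose that $\mathcal A$ may be slow but never outputs a wrong arm. Run it independently at levels $1,1,2,4,\dots,2^{n-1}$, each with cap $t$, and return any answer obtained. Let $1\le L\le2^n$ and $T(L)\le t$. A run of level $\ell\le L$ times out with probability at most $e^{-\ell}$, and these levels sum to at least $L$. So the error is at most $e^{-L}$, and the overhead is $n+1$.

The gain comes from adding the levels of different runs. If $\mathcal A$ can be wrong, one mistaken run of low level can spoil the output. We show that a single extra run repairs this.

**The Vote-and-Appeal algorithm.** The runs first cast weighted votes. One more run, the appeal, may then overrule the leader. Its level equals the leader's vote total. A small total gives an appeal that is cheap enough to finish, while a large total is unlikely to belong to a wrong arm.

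> **Algorithm 1: Vote-and-Appeal (VA)**
>
> **Input:** an FC algorithm $\mathcal A$ and a schedule. Every run uses fresh samples and fresh randomness.
>
> 1. For each $j$, run $\mathcal A[\ell_j]$ for at most $t_j$ pulls. Let $o_j$ be its output, with $o_j=0$ if it has not stopped.
> 2. Let $v_i=\sum_ja_j\mathbf 1\{o_j=i\}$ for each arm $i$. Choose $I\in\arg\max_iv_i$ and set $V=v_I$.
> 3. If $V>0$, run $\mathcal A[V]$ for at most $W$ pulls.
>
> **Output:** the arm returned in step 3 if there is one, and $I$ otherwise.

**Theorem 3.2 (Error probability of VA).** Let $T$ be a sample complexity of $\mathcal A$ on $\nu$, and set

$$
\Gamma=\sum_{j:\,T(\ell_j)\le t_j}a_j,\qquad \kappa=\sum_je^{a_j-\ell_j}.
$$

For every $L>0$ with $T(L)\le W$,

$$
\mathbb P_\nu(\hat J\ne i^*)\le2e^{2\kappa}e^{-\Gamma}+(e^\kappa-1)e^{-L}.
$$

In particular, the error is at most $e^{-L}$ if, in addition, $\kappa\le0.45$ and $\Gamma\ge L+2.5$.

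With votes slightly below the levels, VA thus adds up the runs almost as if $\mathcal A$ were never wrong. To state the resulting guarantees, we describe a target by the share of the budget allowed at each scale of $\ln(1/\delta)$.

**Definition 3.3 (Profile).** A profile $(u,w)$ consists of a number $u\ge1$ and a sequence $w_1\ge w_2\ge\dots\ge0$ with $w_1>0$. An FB algorithm with budget $B$ *attains* it for $\mathcal A$ if the following holds for every instance $\nu$ with sample complexity $T$, every integer $s\ge1$ and every $L\in[\ln100,(1+u)^s]$:

$$
T(uL)\le w_sB\quad\Longrightarrow\quad\mathbb P_\nu(\hat J\ne i^*)\le e^{-L}.
$$

The main case is $u=1$, where $1/w_s$ is the overhead for $\ln(1/\delta)\le2^s$. For a strong algorithm, a larger $u$ puts more of the overhead on $A\ln(1/\delta)$ and less on $C$.

**Theorem 3.4 (Upper bound).** Let $(u,w)$ be a profile with

$$
\sum_{s\ge1}w_s\le1-4w_1 .
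$$

For every $B>0$, VA attains $(u,w)$ for every FC algorithm when run with the following schedule, whose cost is at most $B$:

- the appeal cap is $W=w_1B$;
- three initial runs have level $\ln100$, cap $w_1B$ and vote $2.5$;
- for each $j\ge1$ with $w_jB\ge1$, one run has cap $w_jB$, vote $a_j=u(1+u)^{j-1}+1/u$ and level $\ell_j=a_j+j+2$.

Take $u=1$, with $w_s=1/(n+4)$ for $s\le n$ and $w_s=0$ afterwards. This gives the FB sample complexity

$$
(n+4)\,T^*_\delta\qquad\text{for all }\delta\in[e^{-2^n},0.01].
$$

The theorem does not require $\mathcal A$ to be strong. If it is, one schedule gives three guarantees at once. Let

$$
p_k=\frac1{\log_2(k+1)}-\frac1{\log_2(k+2)},\qquad k\ge1 .
$$

These numbers decrease, sum to one, and satisfy $1/p_k=O(k\ln^2(k+1))$.

**Corollary 3.5 (Parameter-free VA).** For each $B\ge2$ there is an explicit schedule of cost at most $B$, depending only on $B$, with the following property. Let $T(\ell)=A\ell+C$ with $A\ge1$, and let $\delta\le0.01$. Put $s=\lceil\log_2\ln(1/\delta)\rceil$ and $k=1+\lfloor\log_2A\rfloor$. Then VA has error at most $\delta$ whenever

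$$
B\ge\min\Big\{\frac6{p_s},\ \frac{192}{p_k},\ 2\lceil\log_2B\rceil+8\Big\}\cdot T^*_\delta .
$$

The first term does not depend on the instance. The third keeps the overhead within the order of (1). The second shows that the error is at most $\exp(-\Omega(B/(A\varphi(A))))$ once $B$ exceeds a constant times $(A+C)\varphi(A)$, so the exponent is linear in $B$. These results are proved in Appendix B.

**Fixed confidence to anytime.** The anytime version of FC2FB loses a further factor of four in the exponent. For VA, not knowing the budget is free to first order.

**Proposition 3.6 (Anytime VA).** Under the condition of Theorem 3.4, there is an algorithm that needs no budget as input and satisfies the following. For $L\in[\ln100,(1+u)^s]$, its recommendation at time $t$ has error at most $e^{-L}$ whenever $(1+\sqrt{w_1})^2\,T(uL)\le w_st$.

The overhead $n+4$ above becomes $(1+\sqrt{n+4})^2=n+O(\sqrt n)$. The proof is in Appendix D.

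## 4 From Arbitrary Fixed-Budget Algorithms to Schedules

An FB algorithm need not use $\mathcal A$ as a black box. It can inspect rewards, reuse samples, or ignore $\mathcal A$ altogether. We show that in the worst case these options are of almost no help.

A *plan* $\sigma$ is a finite list of pairs $(\ell_j,t_j)$ of positive numbers. Its cost is $\sum_jt_j$, and its *coverage* of a function $T$ is

$$
G_\sigma(T)=\sum_{j:\,T(\ell_j)\le t_j}\ell_j .
$$

This is the exponent obtained by the argument in the warm-up.

**Theorem 4.1 (Hard model classes).** Let $B\ge1$ be an integer and $\varepsilon\in(0,1)$. Let $T_h:(0,\infty)\to(0,\infty)$ be finitely many continuous, nondecreasing, unbounded functions. There are a finite model class $\mathcal M$ with rewards in $[0,1]$, partitioned into subclasses $\mathcal M_h$, and an FC algorithm $\mathcal A$ such that:

1. $\mathcal A$ never outputs a wrong arm, and it has sample complexity $\lceil T_h\rceil$ on each $\nu\in\mathcal M_h$.
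2. For every FB algorithm with budget $B$ there is a random plan $\sigma$, of cost at most $B$, such that for all $h$,

$$
\max_{\nu\in\mathcal M_h}\mathbb P_\nu(\hat J\ne i^*)\ge\tfrac12\,\mathbb E\,e^{-G_\sigma(T_h)}-\varepsilon .
$$

Lower bounds thus reduce to a covering problem about plans. Solving it gives the converse of Theorem 3.4.

**Theorem 4.2 (Lower bound).** Let $(u,w)$ be a profile with

$$
\sum_{s\ge1}w_s>1+7w_1 .
$$

For every integer $B$ above a threshold depending only on $w$, there are a model class and a strong FC algorithm for which no FB algorithm with budget $B$ attains $(u,w)$.

Call a bound *achievable* if, for every model class and every strong FC algorithm for it, some FB algorithm has that sample complexity on every instance.

**Corollary 4.3 (Optimal overheads).** Write $L=\ln(1/\delta)$, with $\delta\le0.01$.

(a) Let $u\ge1$ and let $n\ge1$ be an integer. The bound $\gamma\,(uAL+C)$, for all $L\le(1+u)^n$, is achievable if $\gamma\ge n+4$. It is not achievable if $0<\gamma<n-7$.

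(b) Let $F$ be positive and nondecreasing. Some constant multiple of $F(\lceil\log_2L\rceil)\,T^*_\delta$ is achievable for all $\delta\le0.01$ if and only if $\sum_{s\ge1}1/F(s)<\infty$.

(c) No constant multiple of $AL\ln(eAL)+C$ is achievable for all $\delta\le0.01$, even if $A\ge1$ on every instance.

For $Q=1$, the sample complexity displayed after Theorem 3.2 of Balagopalan et al. (2026) would give a bound of the form in (c). That display omits the term of order $C\ln C$ from the budget condition in (1). Part (c) shows that no algorithm can replace this term by $O(C)$. It does not contradict (1) itself.

VA is also nearly optimal for targets that are not profiles.

**Theorem 4.4 (Arbitrary targets).** Consider finitely many triples $(A_h,C_h,\delta_h)$ with $A_h>0$, $C_h\ge0$ and $\delta_h\in(0,1)$, and an integer $B\ge1$. Suppose that for every model class and strong FC algorithm there is an FB algorithm with budget $B$ that, for all $h$, has error at most $\delta_h$ on the instances with sample complexity $A_h\ell+C_h+1$.

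Then for each $\eta\in(0,1]$ there is a random schedule of cost at most

$$
(1+2\eta)B+\max_h\big(A_h\ln(1/\delta_h)+C_h\big)
$$

with which VA has error at most $8e^{12/\eta^3}\delta_h$ on every instance with sample complexity $A_h\ell+C_h$. The same random schedule works for all $h$, all model classes and all FC algorithms.

The proofs for this section are in Appendix C.

## 5 Applications

### 5.1 Unstructured Bandits

Let rewards lie in $[0,1]$, and let $\Delta_i$ be the gap between the best mean and the mean of arm $i$. Exponential-Gap Elimination (Karnin et al., 2013, Theorem 3.1) returns the best arm, with probability at least $1-\delta$, after $O\big(\sum_{i\ne i^*}\Delta_i^{-2}\ln(\ln(16/\Delta_i)/\delta)\big)$ pulls. It is therefore strong. Corollary 3.5 turns it into one FB algorithm with sample complexity

$$
O\Big(\varphi(\ln(1/\delta))\sum_{i\ne i^*}\frac1{\Delta_i^2}\ln\frac{\ln(16/\Delta_i)}{\delta}\Big)\qquad\text{for all }\delta\le0.01 .
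$$

There is no factor $\ln K$. When $\delta$ is polynomially small in $K$, the overhead is $\ln\ln K$ up to lower-order factors, whereas (1) with $Q=1$ gives $\Omega(\ln K)$.

### 5.2 Structured Bandits

Balagopalan et al. (2026, Section 5) apply FC2FB to FC algorithms for heterogeneous noise, linear bandits and unimodal bandits. Each resulting error bound has the form $\exp(-\Omega(B/(A\ln B)))$. VA accepts the same inputs, including the strong algorithms produced by their weak-to-strong conversion. Given the same FC guarantees, Corollary 3.5 replaces $\ln B$ by $\min\{\ln B,\varphi(A)\}$ in each case.

## 6 Conclusion

An overhead profile can always be attained when $\sum_sw_s\le1-4w_1$, and it cannot always be attained when $\sum_sw_s>1+7w_1$. This determines the worst-case price of a fixed budget up to an additive constant.

The additive constant remains open. Our hard classes are artificial, depend on $B$ and have very many arms, so the exact overhead for a given $K$ is also open. Finally, VA relies on independent runs and a unique correct answer, and we have not evaluated it empirically.

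# Appendix

## A Related Work

The closest work is Balagopalan et al. (2026). The problem, the notion of a strong algorithm, and the use of truncated runs at geometrically spaced levels are theirs. FC2FB gives all runs the same cap and trusts the first one that stops. Their weak-to-strong conversion, inspired by Balagopalan et al. (2025), takes an unweighted vote among copies run at a single level. VA adds up runs of different levels and settles disagreements by an appeal.

Several other ingredients are classical. Restart schedules for algorithms that never err were studied by Luby et al. (1993) and, for tail probabilities, by Alt et al. (1996). Our warm-up is an argument of that kind. Log-odds weights for voters appear in Nitzan and Paroush (1982). Sharing time according to summable weights goes back to Levin (1973). Devroye et al. (2016) study the gap between procedures for one $\delta$ and for many in mean estimation. Our hard classes use standard additive secret sharing and a random instance in the manner of Yao (1977).

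Carpentier and Locatelli (2016) proved that unstructured FB algorithms must lose a factor of order $\ln K$ in the exponent on some instances. Degenne (2023) and Goldberger (2026) prove losses of this order relative to the static oracle as $B\to\infty$, and Komiyama et al. (2022) study minimax asymptotic exponents. Like these lower bounds, ours compares many instances with one reference environment. It concerns a different quantity, namely the finite-budget overhead as a function of $\delta$ over all model classes.

## B A Meta-Algorithm for Fixed-Budget Conversion: VA

### Proof of Theorem 3.2

Call run $j$ *good* if $T(\ell_j)\le t_j$. The outcomes $o_j$ are independent. By (2), each run returns a wrong arm with probability at most $e^{-\ell_j}$. By (2) and (3), a good run has $\mathbb P(o_j\ne i^*)\le2e^{-\ell_j}$.

Since $V\ge v_{i^*}\ge\sum_{j\text{ good}}a_j\mathbf 1\{o_j=i^*\}$,

$$
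\mathbb E\,e^{-V}\le\prod_{j\text{ good}}\big(e^{-a_j}+2e^{-\ell_j}\big)=e^{-\Gamma}\prod_{j\text{ good}}\big(1+2e^{a_j-\ell_j}\big)\le e^{2\kappa}e^{-\Gamma}. \tag{4}
$$

If VA errs, one of three events occurs.

*Case 1: the appeal returns a wrong arm.* Given step 1, this has probability at most $e^{-V}$ by (2).

*Case 2: $V\le L$ and step 3 returns no arm.* If $0<V\le L$, then $T(V)\le T(L)\le W$. So, given step 1, this event has probability at most $e^{-V}$ by (3). The same bound is trivial when $V=0$.

*Case 3: $V>L$ and $I\ne i^*$.* There is then a nonempty set $U$ of runs, all of which returned a wrong arm, with $\sum_{j\in U}a_j>L$. For a fixed $U$ with this property of the votes, all its runs are wrong with probability at most

$$
\prod_{j\in U}e^{-\ell_j}\le e^{-L}\prod_{j\in U}e^{a_j-\ell_j}.
$$

Summing the right side over all nonempty $U$ gives

$$
e^{-L}\Big(\prod_j(1+e^{a_j-\ell_j})-1\Big)\le(e^\kappa-1)e^{-L}.
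$$

Adding the three cases and using (4) proves the bound. The last claim follows from $2e^{0.9-2.5}+e^{0.45}-1<0.98$. ∎

### Proof of Theorem 3.4

The schedule is finite because $w$ is summable. Its cost is at most $(4w_1+\sum_jw_j)B\le B$. Moreover,

$$
\kappa\le\frac{3e^{2.5}}{100}+\sum_{j\ge1}e^{-j-2}<0.445. \tag{5}
$$

Define $a_j$ and $\ell_j$ by the stated formulas for all $j\ge1$. Let

$$
S_j=a_1+\dots+a_j=(1+u)^j-1+j/u,\qquad S_0=0.
$$

Direct substitution and $u\ge1$ give

$$
\ell_j=uS_{j-1}+u+1/u+3\le u(S_{j-1}+5). \tag{6}
$$

Suppose that $\ln100\le L\le(1+u)^s$ and $T(uL)\le w_sB$. Then $T(\ln 100)\le T(L)\le w_1B=W$. In particular, the three initial runs are good.

Let $m\ge0$ be the least integer with $S_m\ge L-5$. Since $S_s\ge L-1$, we have $m\le s$. For $1\le j\le m$ we have $S_{j-1}<L-5$, so (6) gives $\ell_j\le uL$. Therefore

$$
1\le T(\ell_j)\le T(uL)\le w_sB\le w_jB .
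$$

So run $j$ is in the schedule and is good. It follows that $\Gamma\ge7.5+S_m\ge L+2.5$, and Theorem 3.2 bounds the error by $e^{-L}$. ∎

### Proof of Corollary 3.5

Let $n=\lceil\log_2B\rceil$. Start from the schedule of Theorem 3.4 with $u=1$ and

$$
w_j=\frac{p_j}{6}+\frac{\mathbf 1\{j\le n\}}{2n+8}.
$$

Since $p_1<0.37$, its cost is at most $(2.48/6+1/2)B<11B/12$.

For each $j\ge1$, consider a further run with cap $t_j'=p_jB/12$, level $\ell_j'=t_j'/2^{j+1}$ and vote $a_j'=\ell_j'/2$. Add it to the schedule if $a_j'\ge6$. The added runs cost at most $B/12$. Because $a_j'\ge2a_{j+1}'$, they increase $\kappa$ by at most $\sum_{i\ge0}e^{-6\cdot2^i}<0.003$. By (5), we still have $\kappa\le0.45$.

Write $L=\ln(1/\delta)$. Adding runs does not decrease $\Gamma$, so the previous proof still gives error at most $\delta$ whenever $T^*_\delta\le w_sB$. This holds if $B\ge6T^*_\delta/p_s$. It also holds if $B\ge(2n+8)T^*_\delta$, because then $L\le T^*_\delta\le B$ and hence $s\le n$.

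Finally, suppose that $B\ge192T^*_\delta/p_k$. Then $t_k'\ge16(AL+C)$. Using $A\le2^k\le2A$, we get

$$
a_k'\ge2L\ge L+2.5\ge6,\qquad T(\ell_k')\le t_k'/2+C\le t_k',\qquad W\ge p_kB/6\ge T(L).
$$

The added run $k$ is therefore present and good, and Theorem 3.2 applies. ∎

## C From Arbitrary Fixed-Budget Algorithms to Schedules: Proofs

### Proof of Theorem 4.1

We hide the name of the best arm in blocks of auxiliary arms. A block reveals nothing until a full prefix of it has been read, and some blocks reveal nothing at all. Reading a block then behaves like one run of an FC algorithm.

Index the functions by positive integers $h$. Let $D=B+1$ and $\xi=\varepsilon/D\le1/2$.

**Step 1: rows.** Each function $\min\{\lceil T_h(\ell)\rceil,D\}$ is a nondecreasing, left-continuous step function of $\ell$ that eventually equals $D$. Hence there are $0=\lambda_0<\lambda_1<\dots<\lambda_R=\infty$ such that, for every $h$, it takes a constant value $d_{h,r}\in\{1,\dots,D\}$ at all real $\ell\in(\lambda_{r-1},\lambda_r]$. Moreover, $d_{h,R}=D$.

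**Step 2: the model class.** Let $M$ and $q\ge3$ be integers, chosen in Step 4. Arms 1 and 2 are the *candidates*. The other arms form $R$ rows. Each row has $M$ blocks, and each block has $D$ ordered arms. A block arm holds a symbol $x\in\{0,\dots,q-1\}$ and always returns the reward $x/(4q)$. Prefix sums of the symbols in a block are taken modulo $q$.

For $i\in\{1,2\}$, an instance has *type* $(h,i)$ if the following hold.

- Candidate $i$ always returns 1, and the other candidate is Bernoulli with mean $1-\xi/h$.
- Every block of row $r$ is blank or live. A block is *blank* if none of its prefix sums lies in $\{1,2\}$. It is *live* if its prefix sum of length $d_{h,r}$ equals $i$ and no other prefix sum lies in $\{1,2\}$.
- At most a fraction $e^{-\lambda_r}$ of the blocks of row $r$ are blank. In particular, row $R$ has none.

Arm $i$ is the unique best arm of such an instance. Let $\mathcal M_h$ consist of all instances of types $(h,1)$ and $(h,2)$. These sets are finite, and the candidates' means make them disjoint.

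**Step 3: the FC algorithm.** At a level $\ell\in(\lambda_{r-1},\lambda_r]$, choose a uniformly random block of row $r$ and pull its arms in order. As soon as a prefix sum lies in $\{1,2\}$, stop and output it. If the block is blank, do the same with a block of row $R$.

This algorithm never errs. On $\mathcal M_h$ it stops after $d_{h,r}\le\lceil T_h(\ell)\rceil$ pulls unless the first block is blank, which has probability at most $e^{-\lambda_r}\le e^{-\ell}$. This proves part 1.

**Step 4: a random instance.** Given $(h,i)$, set the candidates as in type $(h,i)$, and draw all symbols independently and uniformly. Mark each block of row $r$ independently with probability $\pi_r=(1-\xi)e^{-\lambda_r}$. In each unmarked block, overwrite the symbol at position $d_{h,r}$ so that the prefix sum of that length equals $i$.

By the law of large numbers, we can choose $M$ so that, with probability at least $1-\xi/2$, every row $r$ has at most a fraction $e^{-\lambda_r}$ of marked blocks. Given the marks, each prefix sum that was not set to $i$ is uniform. So one of them lies in $\{1,2\}$ with probability at most $2RMD/q$. Choose $q$ to make this at most $\xi/2$. The random instance then has type $(h,i)$ with probability at least $1-\xi$.

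Fix an FB algorithm, extended arbitrarily to histories that are impossible in $\mathcal M$, still with at most $B$ pulls. A *transcript* lists its pulls, its rewards and its output. Let $\mathbb P_{h,i}$ be the law of the transcript on the random instance. Then

$$
\mathbb P_{h,i}(\hat J\ne i)\le\max_{\nu\in\mathcal M_h}\mathbb P_\nu(\hat J\ne i^*)+\xi. \tag{7}
$$

**Step 5: the plan.** Let $\mathbb P_0$ be the law of the transcript when both candidates always return 1 and all symbols are independent and uniform.

Given a transcript $\omega$ and a block $b$, let $t_b$ be the largest $t\ge0$ such that the first $t$ arms of $b$ have all been pulled. The plan $\sigma=\sigma(\omega)$ contains one pair $(\lambda_r,t_b)$ for each block $b$ in a row $r<R$ with $t_b\ge1$. Its cost is at most $B$, and its law under $\mathbb P_0$ does not depend on $h$.

Since $t_b\le B<D$, a block of row $r$ has $t_b\ge d_{h,r}$ if and only if $r<R$ and $T_h(\lambda_r)\le t_b$. These are exactly the blocks counted in $G_\sigma(T_h)$.

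**Step 6: change of measure.** Let $\mathbb P_0(\omega)>0$. Under either law, the probability of $\omega$ is a product. It has one factor for the algorithm's choices, one for each candidate pull, and one for the symbols seen in each block. The first factor is the same under both laws. We bound the ratio of each other factor under $\mathbb P_{h,i}$ to its value under $\mathbb P_0$.

- Every candidate pull in $\omega$ returned 1, so its ratio is at least $1-\xi$.
- Suppose that $t_b<d_{h,r}$. Then one of the first $d_{h,r}$ symbols of $b$ was not seen. The seen symbols are independent and uniform whether or not $b$ is marked, so the ratio is 1.
- Suppose that $t_b\ge d_{h,r}$. A marked block has the same law as under $\mathbb P_0$, so the ratio is at least $\pi_r=(1-\xi)e^{-\lambda_r}$.

The first and third kinds account for at most $B$ factors in total. Therefore

$$
\mathbb P_{h,i}(\omega)\ge(1-\xi)^B\,e^{-G_\sigma(T_h)}\,\mathbb P_0(\omega).
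$$

Every output differs from at least one $i\in\{1,2\}$. Summing over transcripts gives

$$
\frac12\sum_{i=1}^2\mathbb P_{h,i}(\hat J\ne i)\ge\frac12(1-\xi)^B\,\mathbb E_0e^{-G_\sigma(T_h)}\ge\frac12\,\mathbb E_0e^{-G_\sigma(T_h)}-B\xi .
$$

Together with (7) and $(B+1)\xi=\varepsilon$, this proves part 2. ∎

### Proof of Theorem 4.2

Choose $n$ with $w_n>0$ and $\sum_{s\le n}w_s>1+7w_1$. Necessarily $n\ge8$. Put $B'=B-1/w_n$, and let $B$ be large enough that $B'>0$ and

$$
\sum_{s\le n}w_s>B/B'+7w_1. \tag{8}
$$

This requirement does not involve $u$.

**Step 1: the sample complexities.** Let $\Lambda=(1+u)^n$ and $N=\lfloor\sqrt\Lambda\rfloor\ge16$. Define a nonincreasing function on $(1,\infty)$ by $w(x)=w_s$ for $(1+u)^{s-1}<x\le(1+u)^s$. Let

$$
g(z)=1+\frac{z-u}{(1+u)\ln(1+u)} .
$$

This is the tangent at $z=u$ to the strictly concave function $\ln(1+z)/\ln(1+u)$. Hence

$$
g(u)=1,\qquad g(0)>0,\qquad \ln(1+z)\le g(z)\ln(1+u)\quad\text{for all }z\ge0. \tag{9}
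$$

Apply Theorem 4.1, with $\varepsilon=e^{-\Lambda}/2$, to the affine functions

$$
T_k(\ell)=B'\,w(k^2)\,g(\ell/k^2),\qquad k=3,\dots,N.
$$

The resulting FC algorithm is strong, with sample complexity $T_k+1$ on $\mathcal M_k$. Since $w(k^2)\ge w_n$,

$$
T_k(uk^2)+1=B'w(k^2)+1\le w(k^2)B .
$$

Suppose that an FB algorithm attains the profile. As $k^2\ge9>\ln100$, its error on $\mathcal M_k$ is at most $e^{-k^2}$. Theorem 4.1 then gives a random plan with $\mathbb E\,e^{-G_\sigma(T_k)}\le3e^{-k^2}$ for every $k$.

**Step 2: a deterministic plan.** Markov's inequality gives $\mathbb P(G_\sigma(T_k)<k^2-k)\le3e^{-k}$. Since $\sum_{k\ge3}3e^{-k}<1$, some plan $\sigma$ of cost at most $B$ satisfies

$$
G_\sigma(T_k)\ge k^2-k\ge(k-1)^2,\qquad k=3,\dots,N. \tag{10}
$$

Discard the pairs that count toward none of these coverages. For each remaining pair $(\ell_j,t_j)$, let $k_j$ be the least $k$ with $T_k(\ell_j)\le t_j$. Order the pairs so that $k_1\le\dots\le k_m$. Put

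$$
x_j=k_j^2,\qquad S_j=\ell_1+\dots+\ell_j,\qquad S_0=0,\qquad X(y)=(\sqrt y+3)^2 .
$$

We claim that

$$
x_j\le X(S_{j-1})\ \text{ for all }j,\qquad\text{and}\qquad\Lambda\le X(S_m). \tag{11}
$$

The first inequality is immediate if $k_j=3$. If $k_j\ge4$, every pair counted in $G_\sigma(T_{k_j-1})$ precedes pair $j$, so (10) gives $S_{j-1}\ge(k_j-2)^2$. For the second inequality, (10) gives $S_m\ge(N-1)^2$, so $X(S_m)\ge(N+2)^2\ge\Lambda$.

**Step 3: the cost of the plan.** For $y\in[S_{j-1},S_j]$, the bound $X'\ge1$ and (11) give $X(y)\ge x_j+y-S_{j-1}$. Using the monotonicity of $w$ and then (9),

$$
\int_{S_{j-1}}^{S_j}\frac{w(X(y))}{X(y)}\,dy\le w(x_j)\ln\Big(1+\frac{\ell_j}{x_j}\Big)\le\ln(1+u)\frac{T_{k_j}(\ell_j)}{B'}\le\ln(1+u)\frac{t_j}{B'} .
$$

Sum over $j$ and substitute $x=X(y)$, for which $dy=(1-3/\sqrt x)\,dx$. By (11),

$$
\begin{aligned}
\ln(1+u)\frac B{B'}&\ge\int_9^\Lambda\frac{w(x)}x\Big(1-\frac3{\sqrt x}\Big)dx\\
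&\ge\int_1^\Lambda\frac{w(x)}x\,dx-w_1\ln9-w_1\int_9^\infty3x^{-3/2}\,dx\\
&=\ln(1+u)\sum_{s\le n}w_s-(2+\ln9)\,w_1 .
\end{aligned}
$$

Since $2+\ln9<7\ln2\le7\ln(1+u)$, this contradicts (8). ∎

### Proof of Corollary 4.3

(a) Apply Theorems 3.4 and 4.2 with $w_s=\mathbf 1\{s\le n\}/\gamma$. Their conditions become $\gamma\ge n+4$ and $\gamma<n-7$.

(b) As $F$ is nondecreasing, achieving $c$ times the stated bound is the same as attaining, at every budget, the profile with $u=1$ and $w_s=1/(cF(s))$. If the series converges, Theorem 3.4 applies for large $c$. If it diverges, Theorem 4.2 applies for every $c$.

(c) Fix $c\ge1$. Let $n=\lceil c\rceil+8$, $w_s=\mathbf 1\{s\le n\}/c$ and $u=\ln(eB)$. Theorem 4.2 applies for all large $B$, since its threshold does not depend on $u$. Every instance in its proof has slope

$$
A=\frac{B-c}{c\,k^2(1+u)\ln(1+u)}\ge\frac{B-c}{c\,(1+u)^{n+2}},
$$

which is at least 1 for large $B$. If $uAL+C\le B/c$, then $AL\le B$, and so

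$$
c\,(AL\ln(eAL)+C)\le c\,(uAL+C)\le B.
$$

An algorithm with sample complexity $c\,(AL\ln(eAL)+C)$ would therefore attain the profile, which is impossible. ∎

### Proof of Theorem 4.4

Apply Theorem 4.1 to $T_h(\ell)=A_h\ell+C_h$ with $\varepsilon=\min_h\delta_h/2$. Since $\lceil T_h\rceil\le T_h+1$, the hypothesis yields a random plan $\sigma$ of cost at most $B$ with $\mathbb E\,e^{-G_\sigma(T_h)}\le3\delta_h$ for all $h$. We turn each realization into a schedule.

Let $\rho_k=(1+\eta)^{1-k}\eta^3B/12$ for $k\ge1$. Discard the pairs with $t_j/\ell_j>\rho_1$. Their levels sum to at most $B/\rho_1=12/\eta^3$. Put each other pair in the group $k$ for which $\rho_{k+1}<t_j/\ell_j\le\rho_k$.

Replace each nonempty group $k$ by one run. Its vote $a_k$ is the sum of the levels in the group, its level is $\ell_k'=a_k+k+2$, and its cap is $\rho_k\ell_k'$. Set $W=\max_hT_h(\ln(1/\delta_h))$.

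We have $\sum_k\rho_ka_k\le(1+\eta)B$ and

$$
\sum_{k\ge1}\rho_k(k+2)\le3\rho_1\sum_{k\ge1}k(1+\eta)^{1-k}=3\rho_1(1+1/\eta)^2\le\eta B .
$$

This proves the cost bound. Also $\kappa\le\sum_{k\ge1}e^{-k-2}<0.08$.

Suppose that a pair in group $k$ counts toward $G_\sigma(T_h)$. Since $T_h(\ell)/\ell$ is nonincreasing and $\ell_k'\ge\ell_j$,

$$
T_h(\ell_k')/\ell_k'\le T_h(\ell_j)/\ell_j\le t_j/\ell_j\le\rho_k .
$$

So run $k$ is good for $T_h$. Hence $\Gamma\ge G_\sigma(T_h)-12/\eta^3$. Applying Theorem 3.2 with $L=\ln(1/\delta_h)$ and averaging over $\sigma$ bounds the error by

$$
2e^{0.16}e^{12/\eta^3}\cdot3\delta_h+(e^{0.08}-1)\delta_h\le8e^{12/\eta^3}\delta_h .
$$

This completes the proof. ∎

## D A Meta-Algorithm for Anytime Conversion

### Proof of Proposition 3.6

The levels and votes in Theorem 3.4 do not depend on $B$, so the voting runs can be paused and resumed. Only the appeal must be repeated.

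Let $\eta=\sqrt{w_1}$ and $B_k=(1+\eta)^k$. In phase $k=0,1,\dots$, start or continue each voting run up to its cap for the budget $B_k$. Then perform steps 2 and 3 of Algorithm 1 with a fresh appeal of cap $w_1B_k$. The output of phase $k$ has the same law as the output of VA with budget $B_k$.

By the end of phase $k$, the voting runs have used at most $(1-w_1)B_k$ pulls. The appeals have used at most $w_1\sum_{i\le k}B_i\le w_1(1+1/\eta)B_k$ pulls. The total is at most $(1+w_1/\eta)B_k=B_{k+1}$.

At a time $t\in[B_{k+1},B_{k+2})$, recommend the output of phase $k$, which is available by then. At earlier times $t<B_1$, recommend any arm.

Suppose that $(1+\eta)^2T(uL)\le w_st$. Since $T\ge1\ge w_s$, we have $t\ge B_2$, so $k$ is defined. Because $B_k>t/(1+\eta)^2$, we get $T(uL)\le w_sB_k$. Theorem 3.4 bounds the error by $e^{-L}$. ∎
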